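\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\la}{\leftarrow}
\newcommand{\naf}{\mathit{not}\,}
\newcommand{\nn}{\mathit{not}\,\mathit{not}\,}
\newcommand{\AS}{\mathcal{AS}}
\newcommand{\se}{\mathit{se}}
\newcommand{\rw}{\rightleftarrows}
\newcommand{\ite}[3]{(#1\mathbin{?}#2:#3)}
\newcommand{\rn}[1]{\textup{(#1)}}
\newcommand{\prog}[1]{\langle #1\rangle}

\title{A Complete Calculus of Local Replacements for\\
Equivalences of Propositional Answer Set Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong, uniform, and relativized equivalence say when one logic program may
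replace another. We ask whether every such replacement can be carried out by
small local changes. For finite propositional disjunctive programs the answer is
yes. We give one calculus that is sound and complete for all these notions, and
for ordinary equivalence, also when the programs have hidden atoms. It consists
of finitely many replacements on at most eight atoms, together with a folding
rule that is needed only to shorten rules with more than three literals.
Intermediate programs may contain fresh hidden atoms, disjunction, and double
negation, and they can always be kept of polynomial size. We also determine the
number of steps up to a polynomial. Derivations translate in polynomial time to
and from certificates of equivalence, which consist of witnessing circuits and
extended Frege proofs of their correctness. It follows that all equivalent
programs are joined by derivations of polynomial length if and only if extended
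Frege is polynomially bounded and $\mathrm{NP}\subseteq\mathrm{P/poly}$. In
contrast, no finite set of strongly equivalent replacements is complete, even
for strong equivalence.

\medskip\noindent
{\bf Keywords:} answer set semantics, program optimization, uniform equivalence,
strong equivalence, axiomatization, proof complexity.
\end{abstract}

\section{Introduction}

In answer-set programming (ASP), a problem is described by a logic program whose
answer sets are its solutions. Programs that come from grounders and front-ends
are usually simplified before they are solved. A simplifier typically works
through a small window: it recognizes a few rules and puts others in their
place. Since the semantics is non-monotonic, it is not enough that the old and
the new rules have the same answer sets.

Eiter, Fink, and Woltran~\cite{EFW} studied systematically when a replacement is
correct. Starting from strong equivalence~\cite{LPV,Turner}, they characterized
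uniform equivalence, where the context consists of facts, and the relativized
notions, where the context has a restricted alphabet. They left the use of these
notions for replacement and rewriting as a direction for further work. The basic
question in that direction is one of completeness. Can \emph{every} correct
optimization, however global the reason for its correctness, be performed
through a window of fixed size? If so, how many steps does it take?

\paragraph{Local and Global Reasons.}
There are grounds to expect a negative answer. Stability concerns unfounded sets
of any size. The auxiliary atoms of one program need not correspond to those of
the other, and once they are hidden, deciding equivalence is
$\Pi^P_4$-complete~\cite{ETW}. Moreover, the familiar transformations do not fit
the task.

\begin{example}
Unfolding the hidden atom $p$ in $P_1=\{a\lor p;\ b\la p\}$ gives
$Q_1=\{a\lor b\}$. Up to $p$, the two programs have the same answer sets. After
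adding the fact $b$, however, $\{a,b\}$ is an answer set of the first and not of
the second. So unfolding is unsound as soon as programs receive input.
\end{example}

\begin{example}
Shifting the disjunctions of a head-cycle free program preserves uniform
equivalence~\cite{EFW}. Whether a given rule may be shifted depends on cycles
through the whole program, and cannot be seen from the rule and a bounded number
of its neighbors.
\end{example}

\paragraph{Main Contributions.}
We consider finite propositional disjunctive programs, with double negation
allowed. Our results are the following.

\begin{itemize}
\item The calculus in Table~\ref{tab:rules} is sound and complete for ordinary,
strong, and uniform equivalence and their relativized versions, with or without
hidden atoms (Theorems~\ref{thm:sound} and~\ref{thm:main}). Apart from a rule
that shortens long heads and bodies, it is finite up to renaming and touches at
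most eight atoms at a time. One rule on two atoms accounts for relativization,
and one rule on three atoms accounts for uniform equivalence. Derivations may use
fresh hidden atoms, disjunction, and double negation even if the given programs
do not.

\item Locality costs only a polynomial. A \emph{certificate} of equivalence
consists of circuits that witness the semantic characterization, with extended
Frege proofs that they do so. Certificates and derivations can be converted into
each other in polynomial time. This also gives an exact condition for all
derivations to be short (Corollary~\ref{cor:short}).

\item No exponential normal form has to be built. Any two equivalent programs
are joined by a derivation in which every program has polynomial size
(Theorem~\ref{thm:space}).

\item Hidden atoms are indispensable. Strongly equivalent replacements are
incomplete if they involve boundedly many atoms, and exponentially slower than
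our calculus if they involve boundedly many rules of any length
(Proposition~\ref{prop:need}).
\end{itemize}

\paragraph{Related Work.}
Brass and Dix~\cite{BD} characterize the stable semantics through transformations
that include unfolding; these apply to complete programs. Sound simplifications
for strong and uniform equivalence appear in~\cite{EFTW04,LinChen}.
Wong~\cite{Wong} gives complete inference rules for strong equivalence without
hidden atoms, which operate on rules of unbounded length. To our knowledge, no
complete set of local transformations was known for uniform or relativized
equivalence. The closest finite axiomatization with hiding is the diagrammatic
calculus of Gu, Piedeleu, and Zanasi~\cite{GPZ} for classical satisfiability.
J\"arvisalo and Oikarinen~\cite{JO} relate ASP tableaux with an extension rule to
extended resolution; their calculus proves inconsistency of normal programs.

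We use several ideas from elsewhere. Proposition~\ref{prop:sim} is a functional
form of the characterization of equivalence under projection by Eiter, Tompits,
and Woltran~\cite{ETW}. Changing the vocabulary by explicit definitions follows
Pearce and Valverde~\cite{PV}. Our normal form uses saturation~\cite{EG}, and our
sum of normal forms is a fork in the sense of Aguado et al.~\cite{Forks}. That
extended Frege proofs yield local changes of Boolean circuits was exploited by
Jain and Jin~\cite{JJ}. Certificates follow the normal form for proofs of
quantified Boolean formulas of Beyersdorff et al.~\cite{BBCP}, and
Corollary~\ref{cor:short} parallels their result on lower bounds. The main new
work is to make the two kinds of quantification over hidden atoms, in the guess
of a model and in its minimality check, local and reversible.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes notation and defines certificates.
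Section~\ref{sec:calc} presents the calculus and proves it sound, and
Section~\ref{sec:compl} proves it complete. Section~\ref{sec:size} treats the size
and length of derivations. Section~\ref{sec:var} discusses other languages, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

A \emph{rule} has the form $a_1\lor\dots\lor a_l\la \ell_1,\dots,\ell_m$, where
each $\ell_i$ is $a$, $\naf a$, or $\nn a$ for a propositional atom $a$. Heads and
bodies are sets. The rule is \emph{short} if $l+m\le 3$. A \emph{program} is a
finite set of rules, and it is short if its rules are. The reduct $P^Y$ drops
every rule with a negated or doubly negated literal that is false in $Y$, and
deletes such literals from the remaining rules. The set $Y$ is an \emph{answer
set}, $Y\in\AS(P)$, if it is a minimal model of $P^Y$~\cite{LTT}. An
\emph{SE-interpretation} is a pair $(X,Y)$ with $X\subseteq Y$, and it is
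\emph{total} if $X=Y$. It is an \emph{SE-model} of $P$ if $Y\models P$ and
$X\models P^Y$. Programs are strongly equivalent iff they have the same
SE-models~\cite{Turner}.

\begin{definition}
An \emph{interface} is a triple $I=(V,S,U)$, where $V$ is a finite set of atoms
and $S,U$ are disjoint subsets of $V$. Atoms outside $V$ are \emph{hidden}. We
write $P\sqsubseteq_I Q$ if, for all programs $K$ over $S$ and all sets of facts
$F\subseteq U$,
\[
\{Y\cap V\mid Y\in\AS(P\cup K\cup F)\}\ \subseteq\
\{Y\cap V\mid Y\in\AS(Q\cup K\cup F)\}.
\]
We write $P\equiv_I Q$ if this holds in both directions.
\end{definition}

If $V$ contains all atoms of $P$ and $Q$, then $(V,A,\emptyset)$ and
$(V,\emptyset,A)$ give strong and uniform equivalence relative to $A$ as defined
in~\cite{EFW}. The cases $A=V$ and $A=\emptyset$ are the unrelativized notions and
ordinary equivalence. Double negation in contexts makes no difference, since the
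proof of Proposition~\ref{prop:sim} needs only positive contexts. The size of an
instance is $n=\|P\|+\|Q\|+|V|$.

\paragraph{Bits.}
An SE-interpretation gives each atom $a$ two \emph{bits} $a^X$ and $a^Y$, with
$a^X\to a^Y$. For a formula $\varphi$ over bits, $\varphi^*$ results from replacing
every $a^X$ by $a^Y$. Read $a$, $\naf a$, and $\nn a$ as $a^X$, $\neg a^Y$, and
$a^Y$. Then each rule becomes a clause $\gamma$, and its SE-models are the
interpretations satisfying $\gamma\land\gamma^*$. Let $\se(P)$ be the conjunction
of these formulas over $P$. Every clause over bits comes from a rule. Hence, for
any Boolean condition $\gamma$ on bits, a CNF of $\gamma$ gives a program
$[\gamma]$ whose SE-models are described by $\gamma\land\gamma^*$.

Formulas are represented by circuits with binary gates, and
$\ite{c}{\alpha}{\beta}$ means ``if $c$ then $\alpha$ else $\beta$''. Proofs are
extended Frege (EF) proofs; EF and extended resolution simulate each other in
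polynomial time~\cite{CR}.

\paragraph{Certificates.}
Fix $I$ and $P$. Let the tuple $e$ encode a set $F\subseteq U$. Let $y$ and $z$ be
the $Y$-bits of $V$ and of the hidden atoms of $P$. Let $x$ be the $X$-bits of
$S$, and $w$ the $X$-bits of all remaining atoms of $V$ and $P$. Write $y_S$ for
the part of $y$ on $S$. Define
\[
\theta_P(e,y,z):\ \ Y\models P\cup F,\qquad\qquad
\psi_P(e,y,z,x,w):\ \ X\subsetneq Y\text{ and }X\models P^Y\cup F .
\]
For $Q$ we use $z',w'$ in place of $z,w$. We omit the arguments $e$ and $y$.

\begin{definition}\label{def:sim}
A \emph{simulation} from $P$ to $Q$ consists of functions $f,k$ of $(e,y,z)$ and
$g$ of $(e,y,z,x,w')$ for which the following is a tautology:
\begin{equation}\label{eq:sim}
\theta_P(z)\land\neg\psi_P(z,y_S,k)\ \to\
\theta_Q(f)\land\bigl(\psi_Q(f,x,w')\to\psi_P(z,x,g)\bigr).
\end{equation}
A \emph{certificate} for $P\equiv_IQ$ consists of circuits for simulations in both
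directions and EF proofs of the two tautologies.
\end{definition}

Thus $f$ translates models and $g$ translates counterexamples to minimality back.
The function $k$ may discard a model that is \emph{dead}, meaning that its reduct
has a smaller model with the same part on $S$.

\begin{proposition}\label{prop:sim}
$P\sqsubseteq_IQ$ iff there is a simulation from $P$ to $Q$. Hence $P\equiv_IQ$ iff
there is a certificate.
\end{proposition}

\begin{proof}
Suppose a simulation is given and $Y=(y,z)$ is an answer set of $P\cup K\cup F$.
Then $Y$ is not dead, so the premise of~\eqref{eq:sim} holds and $(y,f)$ is a model
of $Q\cup K\cup F$. If its reduct had a smaller model, $g$ would give a smaller
model of $P^Y\cup F$ with the same part on $S$. That model would also satisfy
$K^Y$, which is impossible.

Conversely, let $P\sqsubseteq_IQ$ and fix $e,y,z$ satisfying $\theta_P$. If $Y$ is
dead, let $k$ witness this. Otherwise $y_S$ is not in
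$\mathcal X=\{x\mid\exists w\,\psi_P(z,x,w)\}$. Let $K$ be a positive program over
$S$ whose models are the assignments outside $\mathcal X$. Then
$Y\in\AS(P\cup K\cup F)$, so $Q\cup K\cup F$ has an answer set $(y,z')$. Put $f=z'$.
If $\psi_Q(z',x,w')$ holds, then $x$ violates $K$. So $x\in\mathcal X$, and a value
for $g$ exists.
\end{proof}

The proof remains valid if $z$ and $w$ include hidden atoms that occur in no rule.

\section{A Calculus of Local Replacements}\label{sec:calc}

A program $D$ over $O\cup\{p\}$, where $p\notin O$, \emph{defines $p$ from $O$} if
every SE-interpretation over $O$ has exactly one extension to an SE-model of $D$.
For instance, $\{p\la a,b;\ a\la p;\ b\la p\}$ defines $p$ from $\{a,b\}$.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|rcl|}
\hline
\rn{Str} & $L$ & $\rw$ & $L'$, \ if strongly equivalent and $L\cup L'$ has at most eight atoms\\
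\rn{Def} & $\emptyset$ & $\rw$ & $D$, \ if $D$ defines $p$ from at most four atoms\\
\hline
\rn{Aux} & $\emptyset$ & $\rw$ & $\{p\la a\}$\\
\rn{Guess} & $\emptyset$ & $\rw$ & $\{p\la a;\ \ p\la\nn p\}$\\
\rn{Choice} & $\{a\la\nn a\}$ & $\rw$ & $\{a\la p;\ \ p\la\nn p\}$\\
\rn{Con} & $\{\la\naf a\}$ & $\rw$ & $\{p\la a;\ \ \la\naf p\}$\\
\hline
\rn{Out} & $\{a\la b;\ b\la a\}$ & $\rw$ & $\{a\la\nn b;\ \ \la a,\naf b\}$\\
\rn{In} & $\{a\la b;\ b\la a\}$ & $\rw$ & $\{p\la\nn p;\ \ b\la p;\ \ a\la\naf p,\nn b;$\\
 & & & $\ \ \la a,\naf b;\ \ \la b,\naf a\}$\\
\hline
\rn{Fold} & $D\cup\{r\}$ & $\rw$ & $D\cup\{r'\}$\\
\hline
\end{tabular}
\caption{The Calculus. Side conditions are given in Definition~\ref{def:step}.}
\label{tab:rules}
\end{table}

\begin{definition}\label{def:step}
An \emph{$I$-step} turns $L\cup R$ into $L'\cup R$, or conversely, where $L\rw L'$
is a line of Table~\ref{tab:rules} and $R$ is any program, subject to the following
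conditions.
\begin{itemize}
\item The atoms $a,b,p$ are distinct, and $p$ is hidden and does not occur in $R$.
\item In \rn{Out}, $a\in V\setminus(S\cup U)$. In \rn{In}, $a\in U$. In both, $a$
does not occur in $R$.
\item In \rn{Fold}, $r'$ has an atom $q$ in place of two body literals, or of two
head atoms, of $r$. Here $q$ does not occur in $r$, and $D$ consists of the three
short rules saying that $q^X$ is their conjunction, respectively disjunction.
\end{itemize}
An \emph{$I$-derivation} is a sequence of $I$-steps.
\end{definition}

The first eight lines have finitely many instances up to renaming. The program $D$
in \rn{Fold} is a definition, so \rn{Def} and \rn{Fold} make any program short in
linearly many steps. Rule \rn{Out} says that only the truth of an output atom
matters, and not how it is derived. In \rn{In}, the atom $p$ guesses that $a$ is
supplied as a fact; if it is not, $a$ is left without support.

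\begin{lemma}\label{lem:window}
Let $L\rw L'$ be one of the lines \rn{Def} to \rn{In}. Let $J$ be the interface in
which all its atoms except $p$ are visible and belong to $S$, with two exceptions:
in \rn{Out} the atom $a$ is only visible, and in \rn{In} it belongs to $U$. Then
$L\equiv_JL'$.
\end{lemma}

\begin{proof}
We use Proposition~\ref{prop:sim}. By a smaller model we mean one of the reduct.

For \rn{Def}, recall that $(Y,Y)$ is an SE-model whenever $(X,Y)$ is. By
uniqueness, total interpretations extend to total ones, and $p^Y$ depends only on
the $Y$-bits. So models and smaller models correspond one-to-one.

For \rn{Aux} and \rn{Con}, a model of the right side with $p$ true and $a$ false is
dead. The other models correspond to those of the left side. On both sides they
have smaller models iff $a$ is true, and these omit $a$. The last statement also
holds for all models in \rn{Guess}, where both values of $a$ occur. In \rn{Choice}
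the left side has no smaller models, and neither has the right side when $p$ takes
the value of $a$.

In \rn{Out} both sides have the models $\emptyset$ and $\{a,b\}$. The latter has one
smaller model, which omits $b$. In \rn{In} without the fact $a$, the model
containing $p$ is dead because $a$ can be omitted, and the others behave as in
\rn{Out}. With the fact $a$, all models contain $a$ and $b$, and neither $\{a,b\}$
on the left nor $\{a,b,p\}$ on the right has a smaller model.
\end{proof}

\begin{theorem}\label{thm:sound}
From an $I$-derivation of $Q$ from $P$, a certificate for $P\equiv_IQ$ can be
computed in polynomial time. In particular, the calculus is sound.
\end{theorem}

\begin{proof}
Consider first a single step, in either direction. We may assume that all atoms of
$L\cup L'$ other than $p$ have bits on both sides, since adding or dropping an
unused hidden atom is the case $L=L'=\emptyset$ of the argument below.

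Steps \rn{Str} and \rn{Fold} preserve SE-models, and this has a proof of polynomial
size. For them, $f$ and $g$ are identities. For the other steps,
Lemma~\ref{lem:window} gives a simulation $(f_0,k_0,g_0)$ of constant size on the
\emph{window}, that is, on the atoms of $L\cup L'$. Extend $f_0$ by the identity,
and extend $k_0$ by making $X$ agree with $Y$ outside the window. Let $g$ be the
identity outside the window. On the window, it returns the total interpretation if
its argument is total there, and applies $g_0$ otherwise. These functions change
only atoms that are outside $S$ and do not occur in $R$. So~\eqref{eq:sim} follows
from its constant-size instance for the window by a case distinction.

Simulations compose. Given $(f,k,g)$ from $P$ to $P'$ and $(f',k',g')$ from $P'$ to
$Q$, evaluate the latter at $z'=f$ and put
\[
f''=f',\qquad g''(x,w'')=g(x,g'(x,w'')),\qquad
k''=\ite{\psi_P(z,y_S,k)}{k}{g(y_S,k')}.
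\]
If $\theta_P(z)\land\neg\psi_P(z,y_S,k'')$ holds, then so does the premise of the
first simulation. Its conclusion, taken at $(y_S,k')$, gives the premise of the
second. The two conclusions together give~\eqref{eq:sim}. When we compose from the
end of the derivation, each step adds polynomially many gates and proof lines.
\end{proof}

\section{Completeness}\label{sec:compl}

In this section, \emph{provable} means that an EF proof from the implications
$a^X\to a^Y$ can be constructed in polynomial time from the circuits and proofs at
hand. Besides the given proofs, we only need case distinctions, substitution of
equals, and evaluation of circuits. We write $P\sim Q$ if a derivation can be
constructed in polynomial time. New atoms are always fresh and hidden. A rule that
is added twice is counted twice, which is harmless since $L$ and $R$ may overlap in
a step.

\subsection{Propositional Reasoning by Local Steps}

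We first represent circuits over bits inside programs. A \emph{wire} is a bit, the
value $o$ of a gate, or its starred value $o^*$. One atom cannot hold both $o$ and
$o^*$, since $o\to o^*$ may fail. We therefore use two atoms $o_1,o_2$ and read
\[
o^*=o_1^Y,\qquad o=o_1^Y\oplus o_2^X\oplus o_2^Y .
\]
For a gate with operation $\circ$ and input wires $u,v$, impose
\[
o_1^X=o_1^Y=u^*\circ v^*,\qquad o_2^Y=1,\qquad
o_2^X=1\ \text{ iff }\ u\circ v=u^*\circ v^* .
\]
On a total interpretation every wire equals its star. Hence these equations give
definitions of $o_1$ and $o_2$ from at most four atoms. They imply $o=u\circ v$ and
$o^*=u^*\circ v^*$.

A \emph{presentation} is a program that consists of such gate definitions and of
programs $[\gamma]$, where each $\gamma$ is a clause on at most three wires. Its
\emph{formula} is the conjunction of all $\gamma\land\gamma^*$, read as a circuit
over the bits of the atoms that do not belong to gates. A short program $P$ is a
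presentation without gates, with formula $\se(P)$. For a circuit $\varphi$, let
$\prog\varphi$ consist of its gates and the unit clause for its output.

\begin{lemma}\label{lem:reason}
If the formulas of two presentations $P_1,P_2$ are provably equivalent, then
$P_1\sim P_2$.
\end{lemma}

\begin{proof}
Passing through a copy if necessary, we may assume that their gate atoms are
disjoint. By symmetry it suffices to show $P_1\sim P_1\cup P_2$. Add the gates of
$P_2$ by \rn{Def}. Each clause of $P_2$ has a short extended resolution derivation,
with weakening, from the clauses of $P_1$, their stars, the clauses describing the
gates, and the clauses $\neg a^X\lor a^Y$.

We may assume that all clauses in this derivation have at most three literals. To
see this, name each clause $C$ by a chain of disjunction gates with output $o_C$,
and derive $\neg\ell\lor o_C$ for $\ell\in C$. Suppose $E$ is the resolvent of
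$C\lor v$ and $C'\lor\neg v$. Introduce a gate $t=o_E\lor v$, and derive along the
chain for $C\lor v$ that each of its gates implies $t$. This gives $o_E\lor v$.
Likewise we get $o_E\lor\neg v$, and hence $o_E$. Short initial and final clauses
are converted to and from their names directly.

Now introduce the extension variables as gates, and add $[\delta]$ for each clause
$\delta$ of the derivation in turn. An inference involves at most four wires, hence
at most eight atoms, and remains valid when starred. So each addition is a step
\rn{Str}. Finally delete the auxiliary clauses in reverse order; each still follows
from earlier ones when it is deleted. Then delete the auxiliary gates in reverse
order.
\end{proof}

We write $\varphi\sim\varphi'$ for $\prog\varphi\sim\prog{\varphi'}$. By
Lemma~\ref{lem:reason}, $P\sim\prog{\se(P)}$ for short $P$, and we may work with
formulas by the following three moves.
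\begin{itemize}
\item[(i)] Replace a formula by a provably equivalent one.
\item[(ii)] Replace $\varphi\land\se(L)$ by $\varphi\land\se(L')$ or conversely, where
$L\rw L'$ is one of \rn{Aux}, \rn{Guess}, \rn{Choice}, \rn{Con}, and $p$ does not
occur in $\varphi$.
\item[(iii)] Add or remove a conjunct $(p^Y=G^*)\land(p^X=G\land G^*)$, where $G$ is
any circuit and the hidden atom $p$ occurs neither in $G$ nor elsewhere.
\end{itemize}
For (ii), pass to the presentation $\prog\varphi\cup L$. For (iii), add the gates of
$G$ and then define $p$ from the atoms of its output wire. Moves (i) and (iii) also
allow us to rename hidden atoms.

\subsection{A Normal Form}

Until Section~\ref{sec:rel}, let $I=(V,V,\emptyset)$. Thus $e$ is empty and $y_S=y$.

A normal form has three kinds of hidden atoms: a \emph{flag} $s$, \emph{guess
variables} $z_i$, and \emph{check variables} $w_j$. For circuits $\theta(y,z)$ and
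$\psi(y,z,x,w)$, in which $z_i$ stands for $z_i^Y$ and $w_j$ for $w_j^X$, put
\[
N(\theta,\psi)\ =\ s^Y\land\bigwedge_i(z_i^X=z_i^Y)\land\bigwedge_jw_j^Y\land\theta
\land\Bigl(s^X\mathbin{?}\bigl(x=y\land\bigwedge_jw_j^X\bigr):\psi\Bigr).
\]
The models of $\prog{N(\theta,\psi)}$ correspond to the solutions of $\theta$. The
smaller models of a reduct omit $s$ and correspond to the solutions of $\psi$ with
$x\le y$.

We use two special cases of move (iii). A \emph{guess atom with value $\gamma$},
where $\gamma$ depends only on $Y$-bits, satisfies $p^X=p^Y=\gamma$. A \emph{check
atom with value $\gamma$}, where $\gamma$ is arbitrary, satisfies $p^Y=1$ and
$p^X=s^X\lor\gamma$. The latter is the case $G=s^X\lor\gamma$, given $s^Y$.

\begin{lemma}\label{lem:nf}
For every short program $P$, we have $\se(P)\sim N(\theta_P,\psi_P)$.
\end{lemma}

\begin{proof}
The formula $\se(P)$ is provably equivalent to $\theta_P\land(X=Y\lor\psi_P)$. Add
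$s$ by (iii), where $G$ says that $X=Y$ on $V$ and the atoms of $P$. For each hidden
atom $h$ of $P$, add a guess atom $z_h$ with value $h^Y$ and a check atom $w_h$ with
value $h^X$. By cases on $s^X$, the result is provably equivalent to
\[
N(\theta_P,\psi_P)\land\bigwedge_h\bigl(h^Y=z_h^Y\land w_h^Y\bigr)\land
\bigl(h^X=z_h^Y\land w_h^X\bigr).
\]
Here we use that $\psi_P$ includes the condition $X\subsetneq Y$. Now remove the
atoms $h$ by (iii).
\end{proof}

\subsection{Rewriting Normal Forms}

The next lemmas turn the rules \rn{Aux} to \rn{Con} into operations on arbitrary
circuits.

\begin{lemma}\label{lem:elim}
Let $v$ be a variable that occurs in neither $\theta$ nor $\psi$. Let
$\delta_0,\delta_1$ result from a circuit $\delta$ by setting $v$ to $0$ and $1$, and
suppose $\delta_0\lor\delta_1$ is provable. Then $N(\theta,\psi)$, taken without $v$,
satisfies
\begin{enumerate}
\item[(a)] $N(\theta,\psi)\sim N(\theta\land\delta,\psi)$, if $v$ is a guess variable
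and $\delta$ depends only on $y$ and guess variables;
\item[(b)] $N(\theta,\psi)\sim N(\theta,\psi\land\delta)$, if $v$ is a check variable.
\end{enumerate}
\end{lemma}

\begin{proof}
Start on the right. Add atoms $a$ and $p$ of the same kind as $v$, with values
$\neg(\delta_0\land\delta_1)$ and $\neg(v\land\delta_0)$. Inspecting the three possible
values of $(\delta_0,\delta_1)$ shows
\[
\delta\land\bigl(p=\neg(v\land\delta_0)\bigr)\quad\leftrightarrow\quad
(a\to p)\land\bigl(v=\neg(p\land\delta_0)\bigr).
\]
In (b) we use this when $s^X$ is false; otherwise $a,p,v$ are all in $X$. So $v$ has
become a defined atom and can be removed by (iii). The remaining conditions on $p$
are equivalent to $\{p\la a;\ p\la\nn p\}$ in (a). In (b) they are equivalent to
$\{p\la a\}$, because $a^Y$ and $s^X\to a^X$ hold. Remove $p$ by \rn{Guess} or
\rn{Aux}, and then $a$ by (iii).
\end{proof}

Taking $\delta=1$, we may add and drop unused variables. The next lemma replaces all
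check variables at once.

\begin{lemma}\label{lem:check}
Suppose $\theta\land\psi(w)\to\psi'(g)$ and $\theta\land\psi'(w')\to\psi(g')$ are
provable, for circuits $g(y,z,x,w)$ and $g'(y,z,x,w')$. Then
$N(\theta,\psi)\sim N(\theta,\psi')$.
\end{lemma}

\begin{proof}
We may assume that $w$ and $w'$ are disjoint. By symmetry it suffices to pass from
$\psi(w)$ to $\psi(w)\land\psi'(w')$. By Lemma~\ref{lem:elim}(b), add an unused copy
$u$ of $w'$, then a variable $c$, and then the variables $w'_j$, to obtain
\[
\psi(w)\land\bigl(c\lor\psi'(u)\bigr)\land\bigwedge_j\bigl(w'_j=\ite c{g_j}{u_j}\bigr).
\]
Given $\theta$, and by cases on $c$, this is provably equivalent to
\[
\psi(w)\land\psi'(w')\land(c\to w'=g)\land\bigwedge_j\bigl(c\lor u_j=w'_j\bigr).
\]
Each $u_j$ now occurs in only one conjunct, which Lemma~\ref{lem:elim}(b) removes.
After that, the same holds for $c$.
\end{proof}

An optional source of further counterexamples is harmless, since the guess can
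switch it off.

\begin{lemma}\label{lem:option}
If $d$ is a fresh guess variable, then
$N(\theta,\psi)\sim N(\theta,\psi\lor(\neg d\land\chi))$ for every circuit
$\chi(y,z,x,w)$.
\end{lemma}

\begin{proof}
On both sides add a check atom $a$ with value $\psi$. Let $\varphi$ be
$N(\theta,\psi\lor\chi)$ together with the definition of $a$. The left side is
provably equivalent to $\varphi\land\se(\{a\la\nn a\})$, and the right side to
$\varphi\land\se(\{a\la d;\ d\la\nn d\})$. Apply \rn{Choice}.
\end{proof}

Models that are known to be dead can be excluded outright.

\begin{lemma}\label{lem:dead}
Let $\kappa$ and $k$ be circuits in $y,z$ such that
$\theta\land\kappa\to\psi(y,z,y,k)$ is provable. Then
$N(\theta\land\neg\kappa,\psi)\sim N(\theta,\psi)$.
\end{lemma}

\begin{proof}
On the left, add a guess atom $a$ with value $\neg\kappa$, and express the conjunct
$\neg\kappa$ by $\la\naf a$. Apply \rn{Con} and remove $a$. This gives
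$N(\theta,\psi)\land p^Y\land(\kappa\lor p^X)$. Add an atom $t$ by (iii), with
$G=s^X\land p^X$. The result is provably equivalent to the normal form
$N(\theta,\psi')$ with flag $t$, check variables $w,s,p$, and
\[
\psi'=(\kappa\lor p)\land\neg(s\land p)\land
\Bigl(s\mathbin{?}\bigl(x=y\land\bigwedge_jw_j\bigr):\psi\Bigr).
\]
A solution of $\psi$ gives one of $\psi'$ by setting $s=0$ and $p=1$. Conversely, a
solution of $\psi'$ with $s=0$ solves $\psi$. If $s=1$, then $p=0$, so $\kappa$ holds
and $x=y$; given $\theta$, the value $w=k$ then solves $\psi$. Now
Lemma~\ref{lem:check} applies.
\end{proof}

Definition~\ref{def:sim} makes sense for arbitrary pairs of circuits
$(\theta_1,\psi_1)$ and $(\theta_2,\psi_2)$. Let their variables $z,w$ and $z',w'$ be
disjoint, write $N_i=N(\theta_i,\psi_i)$, and define the \emph{sum}
\[
N_1+N_2=N\bigl(\ite c{\theta_1}{\theta_2},\ \ite c{\psi_1}{\psi_2}\bigr),
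\]
where $c$ is a new guess variable. The central step is that a normal form absorbs
any other from which there is a simulation to it.

\begin{lemma}\label{lem:absorb}
If circuits $(f,k,g)$ provably form a simulation from $(\theta_1,\psi_1)$ to
$(\theta_2,\psi_2)$, then $N_2\sim N_1+N_2$.
\end{lemma}

\begin{proof}
Rename the guess variables of $N_2$ to $v$, and add $z,w$ as unused variables. We
display only the guess argument of $\theta_2$ and $\psi_2$. Put
\[
\theta_1^+=\theta_1\land\neg\psi_1(y,z,y,k),\qquad \gamma=\theta_1^+\land(v=f).
\]
Lemma~\ref{lem:option} gives
$N\bigl(\theta_2(v),\ \psi_2(v)\lor(\neg d\land\gamma\land\psi_1)\bigr)$.

Add a guess variable $c$ with the conjunct $c=(\neg d\land\gamma)$, and use $c$ for
$\neg d\land\gamma$ in the second component. The new conjunct is equivalent to
$(c\to\gamma)\land(\gamma\to d=\neg c)$. So Lemma~\ref{lem:elim}(a) removes $d$ and
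leaves
\[
N\bigl(\theta_2(v)\land(c\to\gamma),\ \ \psi_2(v)\lor(c\land\psi_1)\bigr).
\]
When $c$ holds, $g$ turns solutions of $\psi_2(v)$ into solutions of $\psi_1$. By
Lemma~\ref{lem:check}, we may thus replace the second component by
$\ite c{\psi_1}{\psi_2(v)}$; the map in the other direction is the identity.

Next add guess variables $z'_i$ with the conjuncts $c\lor z'_i=v_i$. Since
$\theta_1^+\to\theta_2(f)$ is provable, the first component is provably equivalent to
\[
\ite c{\theta_1^+}{\theta_2(z')}\land\bigwedge_i\bigl(v_i=\ite c{f_i}{z'_i}\bigr).
\]
Given this, the second is equivalent to $\ite c{\psi_1}{\psi_2(z')}$. Remove the $v_i$
by Lemma~\ref{lem:elim}(a). Finally, Lemma~\ref{lem:dead} with
$\kappa=c\land\psi_1(y,z,y,k)$ replaces $\theta_1^+$ by $\theta_1$.
\end{proof}

\begin{proposition}\label{prop:both}
If there are provable simulations in both directions between $(\theta_1,\psi_1)$ and
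$(\theta_2,\psi_2)$, then $N_1\sim N_2$.
\end{proposition}

\begin{proof}
We have $N_2\sim N_1+N_2\sim N_2+N_1\sim N_1$. The middle step adds a guess variable
equal to $\neg c$ and removes $c$.
\end{proof}

\subsection{Relativized and Uniform Equivalence}\label{sec:rel}

Now let $I=(V,S,U)$ be arbitrary and $P$ short. For each $a\in V\setminus S$, add
$\{a\la\hat a;\ \hat a\la a\}$ by \rn{Def}, where $\hat a$ is new. Replace $a$ by
$\hat a$ in every other rule by \rn{Str}. Then apply \rn{In} with a new atom $p_a$ if
$a\in U$, and \rn{Out} otherwise. The result $\hat P$ is short, and $P\sim\hat P$.

\begin{lemma}\label{lem:wrap}
For short $P$ and $Q$, a certificate for $P\equiv_IQ$ yields in polynomial time a
certificate for $\hat P\equiv_{(V,V,\emptyset)}\hat Q$.
\end{lemma}

\begin{proof}
Put $F=\{a\in U\mid p_a^Y=1\}$, and let $e$ encode $F$. An interpretation is an
SE-model of $\hat P$ iff
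\begin{enumerate}
\item[(1)] $p_a^X=p_a^Y$ for $a\in U$, and $\hat a^Y=a^Y$ for $a\in V\setminus S$;
\item[(2)] $a^X=a^Y$ for $a\in V\setminus(S\cup F)$; and
\item[(3)] its \emph{inner part}, obtained by reading each $\hat a$ in place of $a$,
is an SE-model of $P\cup F$.
\end{enumerate}
The same holds for $\hat Q$. Let $(f,k,g)$ be the given simulation from $P$ to $Q$.
The new $f$ keeps the $Y$-bits of all $p_a$ and $\hat a$, and applies $f$ to the hidden
atoms of $P$. The new $k$ applies $k$ to the inner part. The new $g$ applies $g$ to
the inner part if that part is not total, and returns a total inner part otherwise.
Both set $p_a^X=p_a^Y$.

If the old $k$ gives a smaller model, so does the new one. So the new premise
of~\eqref{eq:sim} implies the old one, and $f$ gives a model of $\hat Q$. A smaller
model of its reduct is non-total either in the inner part, where $g$ applies, or on
an atom of $F$, whose bits are now part of $x$ and are kept. In both cases we obtain
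a smaller model for $\hat P$. This case distinction is the required proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $P,Q$ be finite propositional programs and $I$ an interface. Then $P\equiv_IQ$ iff
there is an $I$-derivation of $Q$ from $P$. Such a derivation can be computed in
polynomial time from $P$, $Q$, $I$, and any certificate. If $P$ and $Q$ are short,
it does not use \rn{Fold}.
\end{theorem}

\begin{proof}
Soundness is Theorem~\ref{thm:sound}. If $P\equiv_IQ$, a certificate exists by
Proposition~\ref{prop:sim}. If necessary, make $P$ and $Q$ short by \rn{Def} and
\rn{Fold}. Theorem~\ref{thm:sound} and the composition in its proof carry the
certificate over. By Lemmas~\ref{lem:wrap} and~\ref{lem:nf} and
Proposition~\ref{prop:both},
\[
P\sim\hat P\sim\prog{N(\theta_{\hat P},\psi_{\hat P})}\sim
\prog{N(\theta_{\hat Q},\psi_{\hat Q})}\sim\hat Q\sim Q .
\]
Between $\hat P$ and $\hat Q$ only the first six lines of Table~\ref{tab:rules} are
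used. Their side conditions depend on $V$ alone, so these are $I$-steps.
\end{proof}

\begin{example}
Suppose $P$ and $Q$ have no hidden atoms. For strong equivalence, $z$ and $w$ are
empty, so no circuits have to be found. For relativized uniform equivalence of
normal programs, one may take for both $k$ and $g$ the least model of the rules of
$P^Y\cup F$ with nonempty head. In either case~\eqref{eq:sim} is an explicit formula
that a SAT solver can verify. A DRAT log of such a run translates to extended
resolution~\cite{KRH}. The logs for the two directions thus give a derivation of
length polynomial in their size and $n$.
\end{example}

\section{Size and Length of Derivations}\label{sec:size}

Certificates may be exponentially large. Nevertheless, rewriting never needs large
programs.

\begin{theorem}\label{thm:space}
If $P\equiv_IQ$, then there is an $I$-derivation of $Q$ from $P$ with $2^{O(n)}$ steps
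in which every program has size $n^{O(1)}$.
\end{theorem}

\begin{proof}
Let $N_1,N_2$ be the normal forms in the proof of Theorem~\ref{thm:main}. They have
$O(n)$ variables and are reached in polynomially many steps. Let $(f,k,g)$ be any
simulation from the first to the second. By symmetry it suffices to join $N_2$ to
$N_1+N_2$. We give a chain of $2^{O(n)}$ pairs of small circuits in which neighbors
have simulations in both directions, with circuits and proofs of polynomial size.
Proposition~\ref{prop:both} then proves the claim.

Read assignments as binary numbers, and put
\[
\theta^t=\ite c{\theta_1\land(y,z)<t}{\theta_2},\qquad\psi=\ite c{\psi_1}{\psi_2}.
\]
The pairs $(\theta_2,\psi_2)$ and $(\theta^0,\psi)$ simulate each other by projections
and constants, and the largest $t$ gives $N_1+N_2$. It remains to pass from $t$ to
$t+1$, where $t$ encodes an assignment $(y_0,z_0)$.

If the premise of~\eqref{eq:sim} fails at $t$, then identities and the constant $k(t)$
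give simulations between $(\theta^t,\psi)$ and $(\theta^{t+1},\psi)$. Otherwise put
\[
\psi^u=\psi\lor\bigl(c\land(y,z)=t\land(x,w')<u\land\psi_2(y_0,f(t),x,w')\bigr).
\]
Then $\psi^0$ is equivalent to $\psi$. The pairs $(\theta^{t+1},\psi^u)$ and
$(\theta^{t+1},\psi^{u+1})$ simulate each other by identities, except that a solution of
$\psi^{u+1}$ that does not solve $\psi^u$ has its $w$ replaced by the constant $g(t,u)$.
For the largest $u$, the pairs $(\theta^{t+1},\psi^u)$ and $(\theta^t,\psi)$ simulate each
other by identities, except that a guess with $c=1$ and $(y,z)=t$ is sent to $c=0$ and
$z'=f(t)$.

Each of these simulations is proved correct by separating the one new point from the
others and evaluating circuits at that point.
\end{proof}

By Theorems~\ref{thm:sound} and~\ref{thm:main}, the least number of steps and the least
size of a certificate are polynomially related, up to terms polynomial in $n$. This
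settles when all derivations can be short.

\begin{corollary}\label{cor:short}
The following are equivalent.
\begin{enumerate}
\item[(a)] There is a polynomial $q$ such that, for all $I$, any programs with
$P\equiv_IQ$ are joined by at most $q(n)$ steps.
\item[(b)] Every tautology has an EF proof of polynomial size, and
$\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (b). The lexicographically first admissible values of $f,k,g$ are computable
in polynomial time with an oracle from the polynomial hierarchy. They therefore have
circuits of polynomial size, and~\eqref{eq:sim} has a short proof.

Assume (a). Write an unsatisfiable CNF as a set $P$ of constraints, and let $Q$ consist
of the empty constraint. These programs are strongly equivalent. There are no hidden
atoms, so $\psi_P$ is provably false at $x=y$, and a certificate gives an EF proof of
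$\neg\theta_P$. Hence EF is polynomially bounded.

Next let $y$ encode a formula $C_y$, and take $I=(V,\emptyset,\emptyset)$,
\[
P=\prog{N(1,0)},\qquad Q=\prog{N(1,\ \neg C_y(z)\land C_y(w))}.
\]
Every $y$ extends to an answer set of $P$, which is easy to compute. A guess $(y,z)$
gives an answer set of $Q$ iff $z$ satisfies $C_y$ or $C_y$ is unsatisfiable. So
$P\equiv_IQ$. A simulation maps answer sets to answer sets, so its circuit $f$ finds a
solution of every satisfiable $C_y$. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{proof}

Finally, strongly equivalent replacements alone would not do, even for programs
without hidden atoms.

\begin{proposition}\label{prop:need}
Fix $c\ge3$, and consider steps that replace a subprogram $L$ by a strongly equivalent
$L'$.
\begin{enumerate}
\item[(a)] If $L\cup L'$ may have at most $c$ atoms, then some strongly equivalent short
programs cannot be joined at all.
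\item[(b)] If $L\cup L'$ may have at most $c$ rules, of any length, then there are strongly
equivalent programs of size $m^{O(1)}$ that need $2^{\Omega(m)}$ such steps, but only
$m^{O(1)}$ steps of Table~\ref{tab:rules}.
\end{enumerate}
\end{proposition}

\begin{proof}
Compare an unsatisfiable CNF, written as constraints, with the empty constraint. Read
rules as classical clauses. In each step the new clauses follow from the replaced ones.

For (a), every non-tautological clause that appears thus has a resolution derivation,
with weakening, of width at most $c$. Some unsatisfiable 3-CNFs have no refutation of
that width~\cite{BW}.

For (b), let a non-tautological clause $C$ follow from at most $c$ clauses. After
falsifying $C$, a minimal unsatisfiable subset of them has fewer than $c$
variables~\cite{AL}. So a subclause of $C$ is derivable in at most $2^c$ resolution
steps. The pigeonhole formula with $m$ holes needs $2^{\Omega(m)}$ resolution
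steps~\cite{Haken}. It has EF refutations of polynomial size~\cite{CR}, so
Theorem~\ref{thm:main} gives the upper bound.
\end{proof}

\section{Language Variations}\label{sec:var}

\paragraph{Disallowing Double Negation.}
The programs of~\cite{EFW} have no double negation. In a rule $r$, a literal $\nn a$ can
be replaced by $\naf a_r$, where $a_r$ is a new hidden atom with the single rule
$a_r\la\naf a$. This preserves equivalence in every context that avoids $a_r$.
Translating each program of a derivation in this way turns bounded replacements into
bounded replacements. So derivations between such programs can stay within their
syntax, at the price of a larger window.

\paragraph{Programs with Variables.}
Our results apply to programs with variables after grounding over a fixed finite domain.
They cannot extend to uniform equivalence over all finite sets of facts. That problem is
undecidable~\cite{EFTW05} and its complement is recursively enumerable, so it has no
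sound and complete calculus with decidable steps.

\section{Conclusion and Further Work}\label{sec:concl}

For finite propositional programs, the equivalences studied in~\cite{EFW}, and their
versions with hidden atoms, are generated by the replacements of
Table~\ref{tab:rules}. A simplifier restricted to these replacements can reach every
equivalent program within polynomial space, and it needs only polynomially more steps
than the size of the smallest certificate. The results say that derivations exist and
how to extract them from proofs. They give no method for finding a better program.

Three questions remain. Is there a complete finite calculus whose derivations between
normal programs stay normal, and is it equally efficient? Which rules are complete if
the number of answer sets must be preserved, as \rn{Guess} and \rn{Choice} do not? And
what is the smallest window that suffices? We have not tried to optimize the number
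eight.

\end{document}
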